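# Range Search in Randomly-oriented k-d Trees Adapts to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A k-d tree on $m$ points in $\mathbb R^n$ answers an orthogonal range query by visiting $O(nm^{1-1/n})$ nodes, a bound that is vacuous once $n\ge\log m$. We show that for randomly oriented data, the intrinsic dimension takes the place of $n$ in the exponent. Suppose there are $m=2^{O(n)}$ points, with doubling dimension at most $d$ (where $d\ge2$) and polynomial spread. Build the ordinary median k-d tree, with bounding boxes, in a random orthonormal basis. Then the most expensive box query aligned with that basis visits $n\,m^{1-1/d}\log^{O(1)}m$ nodes in expectation. The same holds after a small random linear perturbation of the axes, at a cost polynomial in the inverse of its size. For $n\ge C\log m$ and integer dimension $d$ in the sense of Assouad, we show that the correct exponent in a random basis is $\max\{1/2,\,1-1/d\}$.

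**Keywords and phrases** Data structures, Range Searching, Intrinsic Dimension, k-d Tree

## 1 Introduction

Bentley's k-d tree [5] splits a point set at the median of one coordinate after another. Its classical worst-case guarantee concerns orthogonal range queries. Lee and Wong [13] showed that the points in an axis-parallel box can be counted by visiting $O(nm^{1-1/n})$ nodes, where $m$ is the number of points and $n$ the dimension. In fixed dimension, no hierarchy of bounding boxes has a better worst-case exponent [1]. In high dimension the guarantee is no better than a linear scan. Chan [6] obtained polynomially sublinear query time for $n=c\log m$, with an exponent that tends to $1$ as $c$ grows.

A separate line of work asks whether partition trees benefit when the data has low intrinsic dimension. We use the following form of Assouad's notion [2]. Here $B(x,r)$ is the closed Euclidean ball, and logarithms are to base 2.

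▶ **Definition 1.** Let $d\ge1$ and $K\ge2$. A set $S\subset\mathbb R^n$ is *$(d,K)$-homogeneous* if, for all $x\in\mathbb R^n$ and $R\ge r>0$, at most $(KR/r)^d$ balls of radius $r$ suffice to cover $S\cap B(x,R)$. The *spread* $\Phi$ of a finite set is its diameter divided by its smallest interpoint distance.

A set of doubling dimension at most $d$ is $(d,2)$-homogeneous, by iterating the doubling property. A subset of a $d$-dimensional flat is $(d,3)$-homogeneous.

Dasgupta and Freund [7] showed that random projection trees halve the diameter of a cell in $O(d\log d)$ levels; see also [10]. Vempala [18] gave such a bound for k-d trees with perturbed medians in a random basis, when $m$ is at most exponential in $n$. He offered it as an explanation of why k-d trees work on typical data, and noted that it yields no bound on query time. Subsequent work has concentrated on nearest neighbors [9, 16, 4].

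Here we ask what a random orientation does to the Lee–Wong bound: *does the exponent $1-1/n$ become $1-1/d$?* Some assumption on the orientation is needed. Take any point set with distinct coordinates, replace the first coordinate by its rank, and shrink all the others by a tiny factor. The new set is $(1,O(1))$-homogeneous and has spread $O(m)$. Its tree and the costs of its queries are those of the old set, since both depend only on the order of the points along each axis.

For a random orientation, the answer is essentially yes. The tree and its query procedure are recalled in Section 2. Let $T$ be the largest number of nodes visited by any box query aligned with the axes of the tree.

▶ **Theorem 2 (Main).** *Let $S\subset\mathbb R^n$ be a $(d,K)$-homogeneous set of $m\ge2$ points with spread $\Phi$, where $d\ge2$. For the median k-d tree with bounding boxes, built in a uniformly random orthonormal basis,*
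$$\mathsf E\,T\;\le\;c_0\,nK^3(\log m)^7\;m^{1-\frac1d+\frac{16}n}\,(\log2\Phi)^{1/d},$$
*where $c_0$ is an absolute constant.*

When $m=2^{O(n)}$, the regime considered in [18], the factor $m^{16/n}$ is a constant. In general the exponent improves on $1-1/n$ whenever $n>17d$. The maximum over queries is inside the expectation, so for most orientations all queries are fast at once. The medians are exact, and the points may be distributed arbitrarily within the set.

The queries are aligned with the rotated axes. Thus Theorem 2 describes data in typical position relative to the measured attributes; it is not a way to preprocess for queries in some other basis. Very little randomness in that position is needed, as the following smoothed bound, in the spirit of [17], shows.

▶ **Theorem 3 (Small perturbations).** *Let $S$ be as in Theorem 2 and let $0<\sigma\le1$. Use the coordinates $x\mapsto\langle e_j+\sigma\gamma_j,x\rangle$, for both the tree and the queries, where $\gamma_1,\dots,\gamma_n$ are independent standard Gaussian vectors. Then the bound of Theorem 2 holds with an additional factor $O(\sigma^{-3})$.*

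The exponents of $m$ and $\log\Phi$ in Theorem 2 cannot be lowered when $n\ge C\log m$, and the hypothesis $d\ge2$ is necessary.

▶ **Theorem 4 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold for the tree of Theorem 2 whenever $n\ge C\log m$.*

1. *Let $m=Jb^d$ with integers $d,J\ge1$ and $b\ge2$. Some $(d,13)$-homogeneous set of $m$ points has $\Phi\le8^Jb\sqrt d$ and $\mathsf E\,T\ge c\,m^{1-1/d}J^{1/d}/\sqrt d$.*
2. *Let $m\ge16$ be a power of two. Some $(1,C)$-homogeneous set of $m$ points has $\Phi=O(m\log^2m)$ and $\mathsf E\,T\ge c\sqrt m/\log m$.*

A $(1,K)$-homogeneous set is also $(2,K)$-homogeneous. So for $n\ge C\log m$, polynomial spread, a large enough constant $K$ and each integer $d\ge1$, the worst case of $\mathsf E\,T$ is $m^{\max\{1/2,\,1-1/d\}}$, up to the factor $n$ and powers of $\log m$. Part 1 also shows that with unrestricted spread, constant dimension does not prevent linear cost. We do not know whether the factor $m^{16/n}$ can be removed in fixed ambient dimension.

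Faloutsos and Kamel [11] proposed estimating the average cost of R-tree queries from the fractal dimension of the data, and supported this experimentally. For points in a $d$-dimensional flat, the exponent $1-1/d$ is attained by simplicial partition trees [14]. As far as we know, no sublinear bound on the worst exact query was available for k-d trees on general sets of low doubling dimension in high ambient dimension.

We borrow two ideas. From [7, 18] we take the device of following pairs of small, distant balls down the tree, together with the conditioning on part of the basis used in [18]. From the theory of projections of fractal sets we take the Fourier energy method [12, 15], where the same threshold $d=2$ governs whether a typical projection to a line has bounded density. What joins them is a bound, valid for every choice of thresholds, on how often one pair of balls can recur in the tree.

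## 2 Algorithm

Given directions $v_1,\dots,v_n$, a *cyclic tree* has $S$ at its root. Each node at depth $\ell$ with at least two points is split by a threshold on $\langle v_j,\cdot\rangle$, where $j=1+(\ell\bmod n)$. Leaves have at most one point. We identify a node with its set of points. The median tree is the cyclic tree of Figure 1; it is almost surely well defined and has height $\lceil\log m\rceil$.

Each node $C$ stores its size and its bounding box $\mathrm{box}(C)$ in the coordinates $\langle v_j,\cdot\rangle$. This takes $O(nm)$ space, and a visit to a node takes $O(n)$ time. The boxes matter: a hyperplane normal to an axis that is never split meets every cell of the space partition.

> **Build$(C,j)$**, called initially with $(S,1)$.
> 1. Store $|C|$ and $\mathrm{box}(C)$. If $|C|=1$, stop.
> 2. Let $C^-$ be the $\lceil|C|/2\rceil$ points lowest along $v_j$, and let $C^+=C\setminus C^-$.
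> 3. Run Build on $(C^-,1+(j\bmod n))$ and $(C^+,1+(j\bmod n))$.
>
> **Count$(C,Q)$**, for a box $Q$ whose sides are closed, possibly unbounded, intervals.
> 1. If $\mathrm{box}(C)\cap Q=\emptyset$, return $0$.
> 2. If $\mathrm{box}(C)\subseteq Q$, return $|C|$.
> 3. Return Count$(C^-,Q)$ + Count$(C^+,Q)$.

**Figure 1** The median k-d tree and its range query.

## 3 Analysis

### 3.1 Outline

Say that the hyperplane $\langle v_i,x\rangle=t$ *crosses* a node $C$ if $|C|\ge2$ and $t$ lies in the $i$-th side of $\mathrm{box}(C)$. Fix $h\ge\log m$. Let $X_i$ be the largest number of crossed nodes, over all $t$ and all cyclic trees of height at most $h$. Count recurses only at nodes crossed by one of the at most $2n$ hyperplanes bounding $Q$. Hence, for $h=\lceil\log m\rceil$,
$$T\le1+4\sum_{i=1}^nX_i ,$$
and Theorem 2 follows from the next statement.

▶ **Proposition 5.** *Under the hypotheses of Theorem 2, for every $i$ and every integer $h\ge\log m$,*
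$$\mathsf E\,X_i=O\!\left(K^3h^7\,2^{16h/n}\,m^{1-1/d}(\log2\Phi)^{1/d}\right).$$

The thresholds here are arbitrary, so the proposition also covers perturbed medians, given a bound on the height.

We group the nodes by diameter. A node of diameter about $r$ meets two tiny balls at distance about $r$. The number of nodes meeting both balls can grow only at a level whose direction projects the balls onto overlapping intervals, and this is rare. So the nodes of diameter about $r$ can be charged to an $r$-net, with at most about $\Lambda^d$ nodes per net point on each level. Here $\Lambda$ is polylogarithmic for the median tree when $n\ge\log m$.

It remains to bound the weight of the heaviest thin slab normal to $v_i$. A Fourier argument does this while paying only $\Lambda$, instead of $\Lambda^d$. It needs the weights to be fixed before $v_i$ is drawn. We arrange this by setting aside $O(d)$ directions, including $v_i$, and assuming the worst about every split along them.

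### 3.2 Preliminaries

Write $u_j=\sqrt n\,v_j$. Rescaling the directions changes neither the trees nor $X_i$.

▶ **Lemma 6.** *Let $z$ be a unit vector, $I\subseteq\{1,\dots,n\}$, and $\kappa,\beta,\lambda\ge0$. Then:*

1. $\Pr(|\langle u_j,z\rangle|>\kappa)\le2e^{-\kappa^2/2}$.
2. $\Pr(|\langle u_j,z\rangle|\le\beta\text{ for all }j\in I)\le2(2\beta)^{|I|}$.
3. $\mathsf E\exp\big(-\lambda^2\sum_{j\in I}\langle u_j,z\rangle^2\big)\le2(1+\lambda^2)^{-|I|/2}$.

**Proof.** Part 1 is the standard bound on spherical caps [3]. For the rest, write $\langle u_j,z\rangle=\sqrt n\,g_j/\|g\|$ with $g$ standard Gaussian in $\mathbb R^n$. The event $\|g\|^2\le2n$ has probability at least $1/2$ and is independent of $g/\|g\|$. On this event, $|\langle u_j,z\rangle|\ge|g_j|/\sqrt2$ for all $j$. So each left-hand side is at most twice the same quantity with $g_j/\sqrt2$ in place of $\langle u_j,z\rangle$. Now use independence, $\Pr(|g_j|\le\sqrt2\beta)\le2\beta$, and $\mathsf E\,e^{-\lambda^2g_j^2/2}=(1+\lambda^2)^{-1/2}$. ◀

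Call a set *$r$-separated* if its pairwise distances exceed $r$. Covering by balls of radius $r/2$ shows that an $r$-separated set $A\subseteq S$ satisfies
$$|A\cap B(x,R)|\le(2KR/r)^d\qquad\text{for }R\ge r.\tag{1}$$

The next lemma, a version of the usual smaller-half argument, keeps a point from being charged at too many scales. Call $p\in S$ *$r$-light* if
$$|S\cap B(p,r/4)|\le\tfrac12\,|S\cap B(p,2r)|,$$
and let $S_r$ be the set of $r$-light points.

▶ **Lemma 7.** *If $p,p'\in S$ and $r/2<\|p-p'\|\le r$, then $p$ or $p'$ is $r$-light. Moreover, $\sum_{j\in\mathbb Z}|S_{2^j}|\le3m\log m$.*

**Proof.** The balls $B(p,r/4)$ and $B(p',r/4)$ are disjoint, and both lie in $B(p,2r)\cap B(p',2r)$. The center of the one with fewer points is light.

For a fixed $p$, the function $F(j)=\log|S\cap B(p,2^j)|$ is nondecreasing with values in $[0,\log m]$. If $p$ is $2^j$-light, then $F(j+1)-F(j-2)\ge1$. These differences sum to at most $3\log m$. ◀

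### 3.3 Projection properties

Put $k=8\lceil d\rceil\le12d$, and suppose for now that $k\le n$. Fix a set $G$ of $k$ indices containing $i$.

▶ **Lemma 8 (Slabs).** *Let $A\subseteq S$ be $r$-separated. For $a\in A$, let $w_a\ge0$ be a function of $(u_j)_{j\notin G}$. Suppose that $w_a\le m_a$ and $(\mathsf E\,w_a^2)^{1/2}\le\Lambda^d$, where $\Lambda\ge1$ and the $m_a$ are fixed numbers with sum $M\ge1$. Then for $s\ge1$,*
$$\mathsf E\,\max_t\sum_{a\in A}w_a\,\mathbf 1\big[|\langle u_i,a\rangle-t|\le sr\big]=O\!\left(s\sqrt d\,K\Lambda\,M^{1-1/d}\log2M\right).$$

**Proof.** Scale so that $r=1$, and denote the maximum by $Y(u_i,s)$.

We first replace $u_i$ by a Gaussian vector. Given $(u_j)_{j\notin G}$, the vector $v_i$ is uniform on the unit sphere of the $k$-dimensional space $\mathrm{span}(v_j:j\in G)$. Let $\rho$ be the length of an independent standard Gaussian in $\mathbb R^k$, and put $g=\rho u_i$. Conditionally, $g/\sqrt n$ is a standard Gaussian in that space. With probability at least $1/2$, independently of the basis, $\rho\le\sqrt{2k}$. Therefore
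$$\mathsf E\,Y(u_i,s)\le2\,\mathsf E\,Y(g,s'),\qquad s'=s\sqrt{2k}.$$

Let $\iota=\sqrt{-1}$ and $f(\xi)=\sum_aw_ae^{\iota\xi\langle g,a\rangle}$. For real $x$,
$$\mathbf 1[|x|\le s']\le\sqrt e\,e^{-x^2/2s'^2}=\frac{\sqrt e\,s'}{\sqrt{2\pi}}\int e^{-s'^2\xi^2/2}e^{\iota\xi x}\,d\xi .$$
Substitute $x=\langle g,a\rangle-t$ and sum with the weights $w_a$. The parameter $t$ contributes only a factor of modulus one. As $s'\ge1$, we get
$$Y(g,s')\le s'\int e^{-\xi^2/2}|f(\xi)|\,d\xi.\tag{2}$$

Given $(u_j)_{j\notin G}$, the mean of $e^{\iota\xi\langle g,z\rangle}$ is
$$\psi(z)=\exp\Big(-\frac{\xi^2}2\sum_{j\in G}\langle u_j,z\rangle^2\Big).$$
By Lemma 6(3), $(\mathsf E\,\psi(z)^2)^{1/2}\le\sqrt2\,(1+\xi^2\|z\|^2)^{-2d}$. We bound $w_a$ by $m_a$ and apply Cauchy–Schwarz to $w_b\psi(a-b)$:
$$\mathsf E|f(\xi)|^2=\sum_{a,b}\mathsf E\big[w_aw_b\,\psi(a-b)\big]\le\sqrt2\,\Lambda^d\sum_am_a\sum_b\big(1+\xi^2\|a-b\|^2\big)^{-2d}.\tag{3}$$

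Let $R=\max\{1,1/|\xi|\}$. Split the inner sum into the ball $B(a,R)$ and the shells $2^jR<\|a-b\|\le2^{j+1}R$. By (1), it is at most
$$(2KR)^d\Big(1+\sum_{j\ge0}2^{(j+1)d}\,2^{-4jd}\Big)\le\frac{(8KR)^d}{\sqrt2}.$$
Thus $\mathsf E|f(\xi)|\le M^{1/2}(8K\Lambda R)^{d/2}$. We also have $|f(\xi)|\le M$. Since $d\ge2$, we may take the geometric mean of these two bounds with weights $2/d$ and $1-2/d$:
$$\mathsf E|f(\xi)|\le8K\Lambda\,M^{1-1/d}\max\{1,1/|\xi|\}.$$
In (2), use $|f|\le M$ for $|\xi|\le1/M$ and this bound elsewhere. The expectation of the integral is at most $2+8K\Lambda M^{1-1/d}(2\ln M+\sqrt{2\pi})$, and the lemma follows. ◀

### 3.4 Proof of Main Theorem

We prove Proposition 5. Nodes with at least two points lie at depths $0,\dots,h-1$, so $X_i\le hm$ always. If $d>h$, then $m^{1/d}\le2$. If $k>n$, then $2^{16h/n}\ge m^{1/d}$. In both cases the proposition is trivial, so assume $d\le h$ and $k\le n$, and fix $G$ as above.

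The tree uses only the directions indexed by $U=\{1,\dots,\min(h,n)\}$. Each is used on at most $q=\lceil h/n\rceil$ levels. Set
$$\kappa=4\sqrt h,\qquad\beta=\frac{4^{-q}}{2h},\qquad\eta=\frac{\beta}{8\kappa}\le\frac18 .$$
Let $\mathcal E$ be the event that
$$|\langle u_j,p-p'\rangle|\le\kappa\|p-p'\|\qquad\text{for all }p,p'\in S\text{ and }j\in U\cup\{i\}.$$
By Lemma 6(1) and $m\le2^h$, it fails with probability at most $(h+1)4^he^{-8h}$. Its failure therefore contributes at most $1$ to $\mathsf E\,X_i$.

For distinct $x,y\in S$, call the index $j$ *blind* if $|\langle u_j,x-y\rangle|\le\beta\|x-y\|$. Let $Z(x,y)$ be the number of blind indices in $U\setminus G$. We need two facts, proved at the end of this subsection.

▶ **Lemma 9 (Few nodes per pair).** *Suppose $\mathcal E$ holds, and let $x,y\in S$ with $\|x-y\|\ge r/4$. In any cyclic tree of height at most $h$, at most $2^{q(k+Z(x,y))}$ nodes of any given depth meet both $B(x,\eta r)$ and $B(y,\eta r)$.*

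▶ **Lemma 10 (Few blind directions).** *For distinct $x,y\in S$, $\;\mathsf E\,4^{qZ(x,y)}\le9$.*

The *scale* of a node $C$ with $|C|\ge2$ is the power of two $r$ with $r/2<\mathrm{diam}(C)\le r$. At most $2\log2\Phi$ scales are possible. For each of them with $S_r\ne\emptyset$, make the following choices, independently of the basis.

- Let $A_r$ be a maximal $r$-separated subset of $S_r$. Assign each point of $S_r$ to a point $a\in A_r$ within distance $r$. Let $m_a$ be the number of points assigned to $a$, so that $\sum_am_a=|S_r|$.
- Let $N_r$ be a maximal $\eta r$-separated subset of $S$. For $a\in A_r$, let $\Pi_a$ be the set of ordered pairs $(x,y)$ of points of $N_r\cap B(a,3r)$ with $\|x-y\|\ge r/4$. By (1), $|\Pi_a|\le(6K/\eta)^{2d}$.

Define the weights
$$w_a=\min\Big\{m_a,\ \sum_{(x,y)\in\Pi_a}2^{q(k+Z(x,y))}\Big\}.$$
They are functions of $(u_j)_{j\notin G}$. By Lemma 10 and the triangle inequality in $L^2$,
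$$(\mathsf E\,w_a^2)^{1/2}\le3\cdot2^{qk}(6K/\eta)^{2d}\le\Lambda^d,$$
where
$$\Lambda=2\cdot2^{12q}(6K/\eta)^2=O\big(K^2\kappa^2h^2\,2^{16q}\big).$$

Now assume $\mathcal E$ and take any cyclic tree of height at most $h$. A node $C$ of scale $r$ contains points $p,p'$ with $r/2<\|p-p'\|\le r$. By Lemma 7 we may assume $p\in S_r$. Charge $C$ to the point $a\in A_r$ to which $p$ is assigned.

At each depth, at most $w_a$ nodes of scale $r$ are charged to $a$. Indeed, these nodes are disjoint and each contains a point assigned to $a$, so there are at most $m_a$ of them. Also, if $x,y\in N_r$ are within $\eta r$ of $p,p'$ respectively, then $(x,y)\in\Pi_a$ and $C$ meets both $B(x,\eta r)$ and $B(y,\eta r)$. Lemma 9 then gives the second term of the minimum.

A node of scale $r$ charged to $a$ lies in $B(a,2r)$. If the hyperplane $\langle u_i,x\rangle=t$ crosses it, then $|\langle u_i,a\rangle-t|\le2\kappa r$, by $\mathcal E$. Summing over depths and scales, on $\mathcal E$ we have
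$$X_i\le h\sum_r\max_t\sum_{a\in A_r}w_a\,\mathbf 1\big[|\langle u_i,a\rangle-t|\le2\kappa r\big].$$
The right-hand side does not involve the tree. We bound its unconditional expectation by Lemma 8, with $s=2\kappa$ and $M=|S_r|\le2^h$:
$$\mathsf E\,X_i\le1+O\big(K^3\kappa^3\sqrt d\,h^4\,2^{16q}\big)\sum_r|S_r|^{1-1/d}.$$
By Hölder's inequality and Lemma 7, the last sum is at most $(3mh)^{1-1/d}(2\log2\Phi)^{1/d}$. Hence
$$\mathsf E\,X_i=O\!\left(K^3\kappa^3\sqrt d\,h^5\,2^{16q}\,m^{1-1/d}(\log2\Phi)^{1/d}\right).\tag{4}$$
Substituting $\kappa=4\sqrt h$, $d\le h$ and $q\le h/n+1$ proves Proposition 5, and with it Theorem 2. ◀

**Proof of Lemma 9.** If $j\in U$ is not blind, then $|\langle u_j,x-y\rangle|>\beta r/4=2\kappa\eta r$. By $\mathcal E$, the points of $S$ in each ball project to within $\kappa\eta r$ of its center. So along $u_j$, the points of one ball all come strictly before those of the other. Whatever the threshold, at most one side of a split along $u_j$ meets both balls.

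If a node meets both balls, so does its parent. The number of such nodes therefore cannot increase across a level whose direction is not blind, and it at most doubles across any other level. There are at most $k+Z(x,y)$ blind indices in $U$, and each is used on at most $q$ levels. ◀

**Proof of Lemma 10.** Expand the product and apply Lemma 6(2):
$$\mathsf E\,4^{qZ}\le\mathsf E\prod_{j\in U\setminus G}\big(1+4^q\,\mathbf 1[j\text{ is blind}]\big)\le2\,(1+2\beta4^q)^h=2\Big(1+\frac1h\Big)^h\le9.\qquad◀$$

### 3.5 Small perturbations

**Proof of Theorem 3.** Rescale the directions to $u_j=e_j/\sigma+\gamma_j$. For a unit vector $z$, the variables $\langle u_j,z\rangle$ are independent Gaussians with variance $1$ and mean at most $1/\sigma$ in absolute value. Section 3.4 used the distribution of the directions in three places, which we check in turn.

First, take $\kappa=1/\sigma+4\sqrt h\le5\sqrt h/\sigma$, and define $\eta$ from it as before. Then $\Pr(|\langle u_j,z\rangle|>\kappa)\le2e^{-8h}$, so the bound on the failure of $\mathcal E$ is unchanged.

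Second, Lemma 6(2) holds by independence, since the Gaussian density is less than $1$. So Lemma 10 holds.

Third, Lemma 8 holds. In its proof take $g=u_i$ and $s'=s$. The vector $g$ is independent of the weights, and
$$\big|\mathsf E\,e^{\iota\xi\langle g,z\rangle}\big|=e^{-\xi^2\|z\|^2/2}\le\big(1+\xi^2\|z\|^2/(4d)\big)^{-2d}.$$
So the upper bound in (3) holds with $\xi^2/(4d)$ in place of $\xi^2$. The rest of that proof applies with $R=\max\{1,2\sqrt d/|\xi|\}$. This costs a factor of at most $2\sqrt d$, which replaces the factor previously contained in $s'$.

Thus (4) holds with the new $\kappa$, which multiplies the bound by $O(\sigma^{-3})$. ◀

### 3.6 Lower bounds

Let $h=\lceil\log m\rceil$, with $C$ large enough that $h\le n/8$. The median tree is determined by $v_1,\dots,v_h$. Given these vectors, $v_n$ is uniform on the unit sphere of their orthogonal complement $W$. Write $\pi_W$ for the orthogonal projection onto $W$. Our queries are halfspaces $\langle v_n,x\rangle\le t$. Such a query visits every node that has points both inside and outside it.

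Call a two-dimensional subspace *preserved* if $\|\pi_Wz\|\ge\|z\|/\sqrt2$ for all its vectors $z$. A fixed unit vector has projection longer than $1/2$ onto a random subspace of dimension at most $n/8$ with probability $e^{-\Omega(n)}$ [8, Lemma 2.2]. Apply this to $W^\perp$ and the two vectors of an orthonormal basis of the plane. It follows that any $m^2$ fixed planes are all preserved with probability at least $3/4$, when $C$ is large.

**Proof of Theorem 4(1).** Since $d\le\log m$ and $J\le m$, there are unit vectors $z_1,\dots,z_J\in\mathbb R^{n-d}$ with pairwise inner products at most $1/2$ in absolute value. (Random vectors work, by Lemma 6(1).) Let
$$S=\Big\{8^{-j}(z_j,y):\ 1\le j\le J,\ \ y\in\tfrac1{b\sqrt d}\{0,\dots,b-1\}^d\Big\}.$$
The points with a given $j$ form *layer $j$*. This layer lies in a $d$-dimensional ball of radius $8^{-j}$, and its norms lie in $[8^{-j},\sqrt2\cdot8^{-j}]$. The diameter of $S$ is less than $1$ and its smallest distance is at least $8^{-J}/(b\sqrt d)$, which gives the bound on $\Phi$.

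We check homogeneity. If $B(x,R)$ meets only one layer, then $(3R/r)^d$ balls of radius $r$ suffice. If it meets several, the gaps between their norms force $8^{-j}\le2.5R$ for each of them. The layers with $8^{-j}\le r/2$ fit in one ball around the origin. Each remaining layer needs at most $(4\cdot8^{-j}/r)^d$ balls. The total is at most $1+\frac87(10R/r)^d\le(13R/r)^d$.

Next, the angle between any two distinct points of $S$ has sine at least $1/(2b\sqrt d)$. To see this, note that $\|(z_j,y)\|\le\sqrt2$, and consider the distance from $(z_j,y)$ to the line spanned by $(z_{j'},y')$. If $j\ne j'$, this distance is at least $\sqrt3/2$. If $j=j'$, it is at least $1/(b\sqrt{2d})$, because for every real $\lambda$,
$$(1-\lambda)^2+\|y-\lambda y'\|^2\ge\tfrac12\|y-y'\|^2 .$$

Condition on $v_1,\dots,v_h$ such that all planes spanned by two points of $S$ are preserved. Applying $\pi_W$ then reduces each of these sines by a factor of at most $\sqrt2$. The hyperplane $\langle v_n,x\rangle=0$ separates $p$ from $p'$ with probability $\angle(\pi_Wp,\pi_Wp')/\pi=\Omega(1/(b\sqrt d))$. Each of the $m-1$ internal nodes contains two distinct points. So $\mathsf E\,T=\Omega(m/(b\sqrt d))$, and $b=(m/J)^{1/d}$. ◀

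**Proof of Theorem 4(2).** Put $N=m/2$ and $\delta=1/(16Nh^2)$. Let $p_1,\dots,p_N$ be equally spaced on the unit circle of a two-dimensional subspace $H$. Let $S$ be the union of the *rungs* $\{p_j,(1+\delta)p_j\}$. It lies on two circles, so it is $(1,O(1))$-homogeneous, and its spread is $O(1/\delta)$.

Call a rung *tangled* if, along one of $v_1,\dots,v_h$, the interval it spans meets the interval spanned by another rung. Each of these vectors projects to a uniformly random direction $\theta$ in $H$. Rungs $j,j'$ at cyclic distance $\Delta$ have $\|p_j-p_{j'}\|\ge4\Delta/N$. Their intervals meet only if $|\langle\theta,p_j-p_{j'}\rangle|\le2\delta$, which has probability at most $\delta N/(2\Delta)$. Summing over $j'$ and the $h$ directions, a rung is tangled with probability at most $\delta Nh^2=1/16$.

By Markov's inequality, with probability at least $1/2$, at most $N/4$ rungs are tangled and $H$ is preserved. Condition on such $v_1,\dots,v_h$. Each split separates at most one untangled rung, and fewer than $m/8=N/4$ nodes have more than eight points. So at least $N/2$ rungs lie intact in nodes with exactly eight points, at most four to a node.

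Let $\theta$ now be the direction of $\pi_Hv_n$. Choose $t=\|\pi_Hv_n\|$, so that on $H$ the query is $\langle\theta,x\rangle\le1$. Conditionally, $\theta$ is the direction of a centered Gaussian in $H$ whose covariance $\Sigma$ has eigenvalues in $[1/2,1]$. Its density on the circle is
$$\frac1{2\pi\sqrt{\det\Sigma}\;\theta^{\top}\Sigma^{-1}\theta}\ge\frac1{4\pi}.$$
The query separates rung $j$ whenever the angle between $\theta$ and $p_j$ is at most $\sqrt\delta$, since $(1+\delta)\cos\sqrt\delta>1$. This has probability at least $\sqrt\delta/(2\pi)$. Therefore $\mathsf E\,T=\Omega(N\sqrt\delta)=\Omega(\sqrt m/\log m)$. ◀

## References

1. P. K. Agarwal, M. de Berg, J. Gudmundsson, M. Hammar, and H. J. Haverkort. Box-trees and R-trees with near-optimal query time. *Discrete Comput. Geom.*, 28:291–312, 2002.
2. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.
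3. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.
4. M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.
5. J. L. Bentley. Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 18(9):509–517, 1975.
6. T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.
7. S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *STOC*, 2008.
8. S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms*, 22(1):60–65, 2003.
9. S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. In *COLT*, 2013.
10. A. Dhesi and P. Kar. Random projection trees revisited. In *NIPS*, 2010.
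11. C. Faloutsos and I. Kamel. Beyond uniformity and independence: analysis of R-trees using the concept of fractal dimension. In *PODS*, 1994.
12. R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.
13. D. T. Lee and C. K. Wong. Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees. *Acta Informatica*, 9:23–29, 1977.
14. J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.
15. P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.
16. P. Ram and K. Sinha. Revisiting kd-tree for nearest neighbor search. In *KDD*, 2019.
17. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.
18. S. S. Vempala. Randomly-oriented k-d trees adapt to intrinsic dimension. In *FSTTCS*, 2012.
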